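\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\vol}{\operatorname{vol}}

\title{Hidden Equilibria and Random Wobbles\\ in the Continuation Method for Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuation method of Govindan and Wilson computes Nash equilibria by following the equilibria of perturbed games along a ray. Implementations absorb numerical error by ``wobbling,'' that is, by changing the ray in mid-course, and this has been regarded as a repair that forfeits the method's guarantee. This paper asks how wobbling changes which equilibria the method finds. Without wobbles, some equilibria are out of reach. We give an open set of games with a regular equilibrium that no ray finds, even if a new ray may be chosen at every equilibrium already found. This answers a question of Blum, Shelton, and Koller. With symmetric random wobbles, however small and however rare, the method terminates with probability one on every regular game, and a single run passes through each equilibrium exactly once on average. The number of equilibria recorded in a run is thus an unbiased estimate of the number that the game has, and the pooled output of repeated runs is asymptotically uniform over all equilibria.
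\end{abstract}

\section{Introduction}

Continuation is one of the few practical ways to compute exact Nash equilibria in games with many agents. The method of \citet{GW02,GW03}, whom we call GW, pays a bonus $\lambda b_a$ for each action $a$. When $\lambda$ is large the bonuses determine a unique equilibrium. The method follows this equilibrium along a path that ends at $\lambda=-\infty$, and every crossing of $\lambda=0$ yields an equilibrium of the original game. \citet{BSK06}, whom we call BSK, made the method efficient for graphical games and multi-agent influence diagrams (MAIDs). They asked whether the rays $b$ can be selected so that all equilibria are found.

A computed path drifts away from the true one. GW and BSK remove the accumulated error with a \emph{wobble}: they redefine $b$ so that the current point is an exact solution again. BSK point out that this voids the proof of convergence, hold it partly responsible for the cycles seen in their experiments, and propose better path following in order to do without it.

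We ask a different question. A wobble moves the algorithm from one curve to another, so it may change the answer as well as the reliability. \emph{Which equilibria does a wobbling run find, and how often?}

To see what there is to gain, we first settle the question of BSK. The answer is negative already for a two-agent coordination game, in which no path reaches an equilibrium that uses five or more actions. It is also negative in a robust sense (Theorem~\ref{thm:hidden}). There is an open set of games with a regular equilibrium that is hidden from every ray, even if the algorithm may turn onto a new ray at each equilibrium it finds. In random graphical games on suitable graphs of bounded degree, all but an exponentially small fraction of the equilibria are hidden.

We then let the errors be random and symmetric, and reject any wobble that would take $b$ out of the set from which it was first drawn. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:once}) is that on any regular game the run ends with probability one, and
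\[
\E[\text{number of times the run passes through }\sigma]=1
\qquad\text{for every equilibrium }\sigma .
\]
The identity is exact. It holds whatever the support, index, or conditioning of $\sigma$, whether or not $\sigma$ is hidden, and for every positive size and frequency of the wobbles. We also obtain a convergence guarantee for warm starts, and we show that an equilibrium can be the first one found if and only if its index is $+1$.

The algorithm that we analyze is idealized in two ways: it follows the path exactly between wobbles, and its errors are symmetric. We make no claim about the systematic error of a particular numerical integrator.

\subsection{Outline and Guide to Background Material}

Section~\ref{sec:cont} reviews the continuation method. Section~\ref{sec:hidden} shows that fixed rays miss equilibria, with one proof deferred to Appendix~\ref{app:hidden}. Section~\ref{sec:wobble} analyzes random wobbles and can be read independently of Section~\ref{sec:hidden}. Section~\ref{sec:disc} discusses related work. Notation is collected in Appendix~\ref{app:notation}. Beyond elementary probability and analysis, we use Sard's theorem, B\'ezout's bound, and the coarea formula; \citet{Fed69} is a reference for the last of these.

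\section{Continuation Methods for Games}
\label{sec:cont}

The material in this section is due to GW, who build on the structure theorem of \citet{KM86}.

\subsection{Games and Perturbations}

Each agent $n$ chooses a strategy $\sigma_n$ from a polytope $\Sigma_n$, and $\Sigma=\prod_n\Sigma_n\subset\R^m$ is the set of profiles. The payoff to agent $n$ is $\sigma_n\cdot V_n(\sigma)$, where the \emph{deviation function} $V=(V_n)_n$ is polynomial and $V_n$ does not depend on $\sigma_n$. In normal-form and graphical games, $\Sigma_n$ is a simplex and $V_a(\sigma)$ is the expected payoff of action $a$. The sequence form puts extensive-form games and MAIDs with perfect recall in the same shape. For $c\in\R^m$, the perturbed game $G\oplus c$ is the one with deviation function $V+c$.

\subsection{Characterization of Equilibria}

Let $R:\R^m\to\Sigma$ be the Euclidean retraction, and put
\[
\psi(w)=w-R(w)-V(R(w)).
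\]
A profile $\sigma$ is an equilibrium of $G\oplus c$ exactly when $\sigma=R(\sigma+V(\sigma)+c)$ \citep{GPS93}. Hence $R$ is a bijection from $\psi^{-1}(c)$ to the equilibria of $G\oplus c$, and we identify the two sets. The map $\psi$ is Lipschitz, and $\psi(w)-w$ is bounded.

The space $\R^m$ is divided into finitely many polyhedral \emph{support cells}, on each of which $R$ is affine and $\psi$ is polynomial. We call their $(m-1)$-dimensional faces \emph{walls}. In the interior of a cell, let $\Delta(w)=\det\nabla\psi(w)$. An equilibrium $w$ is \emph{regular} if it is interior to a cell and $\Delta(w)\ne0$, and its \emph{index} is then the sign of $\Delta(w)$. A game is regular if all of its equilibria are. A regular game has finitely many equilibria, and all nearby games are regular and have the same number. By Sard's theorem, $G\oplus c$ is regular for almost every $c$, whatever $G$ is.

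\subsection{Path Properties}

The equilibria along the ray $b\in\R^m$ form the set
\[
C_b=\{(w,\lambda):\psi(w)=\lambda b\}.
\]
The algorithm moves along $C_b$ with velocity
\begin{equation}\label{eq:flow}
(\dot w,\dot\lambda)=-\bigl(\adj(\nabla\psi(w))\,b,\ \Delta(w)\bigr),
\end{equation}
where $\adj$ is the adjugate. Up to sign, this is the step used by BSK. It is also, up to sign, the vector of signed maximal minors of the matrix $[\nabla\psi,\,-b]$.

\begin{lemma}\label{lem:path}
Let $G$ be regular. For almost every $b$, the set $C_b$ is the disjoint union of one unbounded curve, the \emph{line}, and finitely many closed curves, the \emph{loops}. Equation~\eqref{eq:flow} defines a flow on $C_b$ for all time. It traverses the line from $\lambda=+\infty$ to $\lambda=-\infty$, and it traverses each loop periodically. The number of points of $C_b$ on walls is bounded independently of $b$.
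\end{lemma}

\begin{proof}
Apply Sard's theorem to $(w,\lambda)\mapsto\psi(w)/\lambda$, for $\lambda\neq0$ and $w$ in the affine hull of each face of each cell, using the polynomial that represents $\psi$ on that cell. For almost every $b$ it follows that the velocity is nonzero on $C_b$, that $C_b$ misses all faces of dimension below $m-1$, and that $C_b$ meets walls only in nondegenerate solutions. B\'ezout's bound limits the number of these. Near $\lambda=0$, regularity of $G$ gives a nonzero velocity and no walls.

At a wall, the normal component of the velocity is, up to a fixed sign, the determinant of $[\nabla\psi,\,-b]$ restricted to the directions of the wall and of $\lambda$. This is nonzero, and it is the same on both sides because $\psi$ is continuous. So $C_b$ is a one-manifold without boundary, oriented by the flow.

The part of $C_b$ in a bounded range of $\lambda$ is compact. For almost every $b$, each $\Sigma_n$ has a unique vertex maximizing $b_n\cdot\sigma_n$ and a unique vertex minimizing it. Thus there is $L(b)>1$ such that for $|\lambda|\ge L(b)$ every agent has a strictly dominant strategy. In that range the equilibrium is unique, $\nabla\psi=I$, and $\dot\lambda=-1$. So $C_b$ has exactly two ends, which must belong to the same component.
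\end{proof}

We call such a $b$ \emph{generic}. Every equilibrium of $G$ lies on $C_b$ for every $b$, but the algorithm sees only those on the line.

\section{Equilibria Hidden from Every Ray}
\label{sec:hidden}

One might hope that an equilibrium that lies on a loop for one ray lies on the line for another. We give two counterexamples, both in normal form.

\subsection{Two-Agent Games}

In the $k\times k$ \emph{coordination game}, both agents receive $1$ if their actions match and $0$ otherwise. There are $2^k-1$ equilibria, all regular: for each nonempty set of actions, both agents randomize uniformly over that set.

\begin{proposition}\label{prop:coord}
In the coordination game, for every generic $b$, at most four actions are ever played on the line. Hence no such line contains an equilibrium whose support has five or more actions.
\end{proposition}

\begin{proof}
Write the profile as $(x,y)$ and the ray as $(b^1,b^2)$. The equilibrium payoffs are $u=\max_j(y_j+\lambda b^1_j)$ and $v=\max_j(x_j+\lambda b^2_j)$. Let $i$ be any action other than the at most four at which $b^1$ or $b^2$ is largest or smallest. Then $u>\lambda b^1_i$ everywhere on $C_b$. For $\lambda\ne0$ this is because another action has a larger bonus, and for $\lambda=0$ it is because $y\neq0$. Likewise $v>\lambda b^2_i$.

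If $x_i>0$, then $i$ is a best response for the first agent, so $y_i=u-\lambda b^1_i>0$. Then $i$ is a best response for the second agent, so $x_i=v-\lambda b^2_i$. At each point of $C_b$, therefore, $x_i$ equals either $0$ or the positive continuous function $v-\lambda b^2_i$. It follows that $\{x_i>0\}$ is both open and closed in $C_b$. Since $x_i=0$ where the line begins, $x_i=0$ on the whole line. The same argument applies to $y_i$.
\end{proof}

This example leaves two ways out. The game is not generic, and the algorithm might do better by changing rays at the equilibria it finds. Our second example closes both.

\subsection{An Open Set of Games}

Call an equilibrium \emph{reachable} if, for some $b$, its connected component in $C_b$ contains a pure profile or, recursively, a reachable equilibrium. Here $b$ is arbitrary and need not be generic. All other equilibria are \emph{hidden}.

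Consider an agent $i$ with two actions, $+$ and $-$, and describe its strategy by $x_i=\sigma_{i,+}-\sigma_{i,-}\in[-1,1]$. Its \emph{advantage} is $\alpha_i=V_{i,+}-V_{i,-}$. Any function that is affine in each of the other agents' $x_j$ separately is a possible advantage. In particular, we may use the elementary symmetric polynomials $e_1,e_2,\dots$.

An \emph{$\eta$-core} of a game is a set of $24$ two-action agents, divided into two teams of $12$, with each team divided into triples numbered $j=1,2,3,4$. We require that, at every profile, each agent $i$ in a triple numbered $j$ satisfies
\[
\bigl|\alpha_i-e_j(\text{the $12$ strategies of the other team})\bigr|<\eta .
\]
The game may have other agents as well. Let $\|x\|$ be the largest $|x_i|$ in the core.

The idea is that an agent who mixes reveals its bonus, since its advantage must cancel that bonus. Near $x=0$, the triples numbered $1$ and $2$ reveal much larger bonuses than those numbered $3$ and $4$. Further out, the revealed bonuses are comparable. Ratios of bonuses are constant along a ray, so no ray can serve both regions. Agents come in triples so that one of each kind is still mixing when the comparison is made.

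\begin{theorem}\label{thm:hidden}
There are constants $r,\eta>0$ such that the following hold.
\begin{enumerate}
\item[(a)] In any game with an $\eta$-core, every equilibrium with $\|x\|<r$ is hidden.
\item[(b)] There is a nonempty open set of regular games with $24$ agents and two actions each, all of which have an $\eta$-core and an equilibrium of index $+1$ with $\|x\|<r$. This set contains a graphical game on the complete bipartite graph $K_{12,12}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hidden}.
\end{proof}

Part (a) makes no assumption about the agents outside the core. A large random game will therefore contain many cores by chance.

\begin{corollary}\label{cor:random}
For every $d$ there is $c>0$ with the following property. Take a two-action graphical game on an undirected graph of maximum degree at most $d$ that contains $t$ disjoint copies of $K_{12,12}$, and draw the payoffs independently and uniformly from $[0,1]$. With probability at least $1-e^{-ct}$, the fraction of its equilibria that are reachable is at most $e^{-ct}$.
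\end{corollary}

\begin{proof}
Let $G_0$ be the graphical game of Theorem~\ref{thm:hidden}(b), and let $M$ be its number of equilibria. Applying one increasing affine map to all payoffs changes neither equilibria nor reachability, so we may place the payoffs of $G_0$ in $(0,1)$. Select $t'=\Omega_d(t)$ of the copies with pairwise disjoint closed neighborhoods.

Call a selected copy \emph{good} if two conditions hold. First, the payoffs of its agents are within a small constant of those of $G_0$, whatever their other neighbors do. Second, each neighbor outside the copy has a strictly dominant action. Copies are good independently, each with probability at least some $p=p(d)>0$. By the Chernoff bound, at least $pt'/2$ are good, except with probability $e^{-pt'/8}$.

The game is almost surely regular. Its dominant actions separate the good copies from everything else, so its finite set of equilibria is a product with one factor of size $M$ for each good copy. In each such factor, at least one element has $\|x\|<r$. By Theorem~\ref{thm:hidden}(a), a reachable equilibrium avoids all of these elements. The reachable fraction is thus at most $(1-1/M)^{pt'/2}$.
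\end{proof}

For instance, the corollary applies with $t=\lfloor n/24\rfloor$ to a ring of $n$ agents in which each is joined to the nearest $23$ on either side.

\section{Continuation with Random Wobbles}
\label{sec:wobble}

Throughout this section, $G$ is any regular game of the form given in Section~\ref{sec:cont}.

\subsection{The Algorithm}

The algorithm has three parameters. The set $B\subset\R^m$ of allowed rays is open, bounded, and convex, with $B=-B$ and $V(\Sigma)\subset B$. For a normal-form game with payoffs in $[0,1]$, the cube $(-2,2)^m$ will do. The rate $\kappa$ is any positive number. The error density $\nu$ on $\R^m$ satisfies $\nu(\xi)=\nu(-\xi)$ and is positive on some ball around the origin, of radius $\delta$. It may be the uniform density on an arbitrarily small ball.

Figure~\ref{fig:alg} gives the algorithm. The assignment $b'=\psi(w+\xi)/\lambda$ is precisely the wobble of GW and BSK, applied after an error $\xi$. The test $b'\in B$ is our addition.

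\begin{figure}[t]
\small
\begin{enumerate}
\item Draw $b$ uniformly from $B$. Start at the unique point of $C_b$ with $\lambda=L(b)$.
\item Until $\lambda\le-L(b)$:
\begin{enumerate}
\item Follow Equation~\eqref{eq:flow}. Whenever $\lambda=0$, record the equilibrium $R(w)$.
\item While $|\lambda|<1$, run a Poisson clock of rate $\kappa$. At each tick, attempt a wobble:
\begin{enumerate}
\item Draw $\xi$ from $\nu$ and set $b':=\psi(w+\xi)/\lambda$.
\item If $b'\in B$, set $w:=w+\xi$ and $b:=b'$. Otherwise change nothing.
\end{enumerate}
\end{enumerate}
\end{enumerate}
\caption{The continuation method with random wobbles.}
\label{fig:alg}
\end{figure}

A \emph{state} is a triple $z=(w,\lambda,b)$ with $b\in B$ and $\psi(w)=\lambda b$. When $\lambda\ne0$ it is determined by $(w,\lambda)$, with $w$ in the open \emph{slice}
\[
S_\lambda=\psi^{-1}(\lambda B).
\]
The slices grow with $|\lambda|$. Let $D$ be the set of states with $0<|\lambda|<1$. In some games, a wobble can land with positive probability at a state where the velocity is zero. We call such a state \emph{stalled}, and the algorithm waits there for the next tick. We write $\varphi_s$ for the flow, which fixes the stalled states. It is convenient to regard a run as including the two infinite tails with $|\lambda|\ge L(b)$.

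\subsection{An Invariant Measure}

Give the states the measure
\[
d\mu=\frac{dw\,d\lambda}{\vol(\lambda B)} .
\]
For a function $f$ on $D$, let $Wf(z)$ be the expected value of $f$ after a wobble is attempted at $z$. The symbol $\E_b$ denotes an average over $b$ uniform in $B$.

\begin{lemma}\label{lem:measure}
\begin{enumerate}
\item[(a)] If $f\ge0$ vanishes on stalled states, then $\int f\,d\mu=\E_b\int_{C_b}f\,dt$, where $t$ is the time of the flow. Hence almost every state is stalled or has generic $b$, and the flow preserves $\mu$.
\item[(b)] For $f,g\ge0$ we have $\int_D g\,Wf\,d\mu=\int_D f\,Wg\,d\mu$. Also $W1=1$.
\item[(c)] $\mu(D)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $(w,\lambda)\mapsto\psi(w)/\lambda$ has derivative $\lambda^{-1}[\nabla\psi,\,-b]$. By the Cauchy--Binet formula, its normal Jacobian is $|\lambda|^{-m}$ times the speed in Equation~\eqref{eq:flow}. Apply the coarea formula to $f$ divided by the speed, and note that arc length divided by speed is time. The flow preserves $dt$ on each generic $C_b$ and fixes the stalled states, so it preserves $\mu$.

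(b) A wobble keeps $\lambda$ fixed, and on each slice $\mu$ is a multiple of Lebesgue measure. A move from $w\in S_\lambda$ to $w'\in S_\lambda$ has density $\nu(w'-w)$, which is symmetric in $w$ and $w'$. Rejected moves leave the state unchanged.

(c) The slices with $|\lambda|<1$ are uniformly bounded. For small $|\lambda|$, the slice lies in finitely many neighborhoods of equilibria on which $\psi$ is a diffeomorphism, so $\vol(S_\lambda)=O(|\lambda|^m)$.
\end{proof}

We also need to know where wobbles can lead. Say that a measurable set $A\subset D$ is \emph{closed under wobbles} if, from almost every state of $A$, an attempted wobble ends in $A$ with probability one.

\begin{lemma}\label{lem:slice}
\begin{enumerate}
\item[(a)] If $A$ is closed under wobbles, then for almost every $\lambda$ the set $A\cap S_\lambda$ is, up to a null set, a union of connected components of $S_\lambda$.
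\item[(b)] There is $\lambda_*<1$ such that $S_\lambda$ is connected whenever $|\lambda|>\lambda_*$.
\item[(c)] For every $\lambda\neq0$, the states on lines have positive volume in $S_\lambda$. For $\lambda>0$, the same is true of the states that a line passes before it first meets $\lambda=0$. Both statements survive the removal of a null set of rays.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For almost every $\lambda$ and almost every $w\in A\cap S_\lambda$, almost all points of $S_\lambda$ within distance $\delta$ of $w$ lie in $A$. Let $O$ be the set of points of $S_\lambda$ that have a neighborhood almost contained in $A$. It is open, and it agrees with $A\cap S_\lambda$ up to a null set. A limit point of $O$ in $S_\lambda$ is within $\delta$ of one of the points $w$ just described, so it is in $O$. Thus $O$ is also closed in $S_\lambda$.

(b) Choose $\lambda_*<1$ with $-V(\Sigma)\subset\lambda_*B$. Let $|\lambda|>\lambda_*$, $w\in S_\lambda$, and $\sigma=R(w)$. On the segment from $w$ to $\sigma$ the retraction is constant, so $\psi$ moves linearly from $\psi(w)$ to $-V(\sigma)$ and stays in the convex set $\lambda B$. Hence every point of $S_\lambda$ is joined within $S_\lambda$ to the convex set $\Sigma\subset S_\lambda$.

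(c) Every line meets every level $\lambda$, and it meets every positive level before it meets $0$. So the Lipschitz map $\psi/\lambda$ sends the states in question onto almost all of $B$. A Lipschitz map of $\R^m$ sends null sets to null sets.
\end{proof}

\subsection{The Legs of a Run}

A \emph{gate} is a Borel set $\Gamma$ of states that has finitely many points on $C_b$ for almost every $b$. Let $K(\Gamma)$ be the number of times that the flow carries the run through a point of $\Gamma$. For example, the states $(w^*,0,b)$ with $b\in B$ form a gate for each equilibrium $w^*$.

The ticks of the clock divide a run into \emph{legs}. Let $Z_k$ be the state at the end of the $k$th leg, if that leg exists and ends; otherwise we read $f(Z_k)$ as $0$. Define
\[
\tau(z,s)=\kappa\int_0^s 1_D(\varphi_{-u}z)\,du,
\qquad
Tf(z)=\int_0^\infty\kappa\,(1_Df)(\varphi_{-s}z)\,e^{-\tau(z,s)}\,ds .
\]
Thus $e^{-\tau(z,s)}$ is the probability that the clock is silent during the last $s$ units of flow before $z$. Let $g_1(z)=e^{-\tau(z,\infty)}$ if $z$ is on a line, and let $g_1(z)=0$ otherwise. Then
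\begin{equation}\label{eq:one}
g_1+T1\le1,\qquad\text{with equality on $D$ and on every component that meets $D$.}
\end{equation}
Indeed, $T1=1-e^{-\tau(\cdot,\infty)}$, and $\tau(z,\infty)=\infty$ at stalled states of $D$ and on loops that meet $D$. Finally, define $g_{k+1}=TWg_k$. Because $T$ integrates along the curve, these functions are defined at \emph{every} point of $C_b$ for almost every $b$.

\begin{lemma}\label{lem:legs}
For every $f\ge0$ on $D$, we have $\E f(Z_k)=\kappa\int_D f g_k\,d\mu$. The expected number of passages through a gate $\Gamma$ during the $k$th leg is $\E_b\sum_{z\in\Gamma\cap C_b}g_k(z)$.
\end{lemma}

\begin{proof}
Given $b$, the first leg reaches a point $z$ of the line with probability $g_1(z)$, and it ends at rate $\kappa$ while in $D$. Averaging over $b$ and using Lemma~\ref{lem:measure}(a) gives both statements for $k=1$.

Assume the first statement for $k$. By Lemma~\ref{lem:measure}(b), the starting state $y$ of the next leg has density $\kappa\,Wg_k$ with respect to $\mu$. That leg survives for time $s$ with probability $e^{-\tau(\varphi_sy,s)}$. For any $f,F\ge0$ on $D$, the substitution $z=\varphi_sy$, which preserves $\mu$, gives
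\begin{equation}\label{eq:dual}
\int_D F(y)\int_0^\infty\kappa\,(1_Df)(\varphi_sy)\,e^{-\tau(\varphi_sy,s)}\,ds\,d\mu(y)=\int_D f\;TF\,d\mu .
\end{equation}
Taking $F=\kappa\,Wg_k$ proves the first statement for $k+1$.

For the second statement, stalled starts contribute nothing, so we write the integral over $y$ as $\E_b\int_{C_b}dt$. Fix $z\in\Gamma\cap C_b$. The pairs $(y,s)$ with $\varphi_sy=z$ are exactly the pairs $(\varphi_{-s}z,s)$ with $s\ge0$; on a loop, this counts each lap once. Their total weight is $\int_0^\infty\kappa\,(1_DWg_k)(\varphi_{-s}z)\,e^{-\tau(z,s)}ds=g_{k+1}(z)$.
\end{proof}

\subsection{Convergence and Coverage}

Call a component of $C_b$ \emph{live} if it has a point with $|\lambda|<1$ and $\Delta\ne0$, and let $C_b^\circ$ be the union of the live components. The line is live, and so is every loop that passes through an equilibrium of $G$. A loop fails to be live only if $\lambda$ is constant on it or never enters $(-1,1)$.

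\begin{theorem}\label{thm:main}
Let $G$ be regular, and let $B$, $\kappa$, and $\nu$ be as above.
\begin{enumerate}
\item[(a)] With probability one the run ends. The expected number of attempted wobbles is at most $\kappa\mu(D)$.
\item[(b)] For every gate $\Gamma$,
\[
\E_b\,|\Gamma\cap C_b^\circ|\ \le\ \E\,K(\Gamma)\ \le\ \E_b\,|\Gamma\cap C_b| .
\]
\end{enumerate}
\end{theorem}

In other words, the average run is the whole equilibrium set of a random ray, live loops included.

\begin{proof}
Let $g=\sum_kg_k$, so that $g=g_1+TWg$. By Lemma~\ref{lem:legs},
\[
\E\,K(\Gamma)=\E_b\sum_{z\in\Gamma\cap C_b}g(z).
\]
If $g_1+\dots+g_k\le1$, then $g_1+\dots+g_{k+1}\le g_1+TW1\le1$ by \eqref{eq:one}. Hence $g\le1$. This proves the upper bound in (b). It also shows that the expected number of ticks, $\kappa\int_Dg\,d\mu$, is at most $\kappa\mu(D)<\infty$.

So there is almost surely a last leg. Every leg after the first starts in $D$, almost surely at a stalled state or with generic $b$. A leg that starts at a stalled state or on a loop spends infinite time in $D$, so it almost surely ends. The last leg therefore lies on a line and runs to $\lambda=-\infty$. This proves (a).

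For the lower bound, let $h=1-g$. On $D$, and on components that meet $D$, \eqref{eq:one} gives
\[
h=TWh,\qquad 0\le h\le1 .
\]
We must show that $h$ vanishes on live components. Let $A=\{z\in D:h(z)=0\}$. In what follows we freely discard null sets of rays.

\begin{claim}\label{clm:line}
On lines, $Wh=0$ almost everywhere in $D$, and $h=0$ everywhere.
\end{claim}

\begin{proof}
Let $\pi(y)\le1$ be the probability that a leg started at $y$ ends. Taking $f=1$ and $F=Wh$ in \eqref{eq:dual}, and using Lemma~\ref{lem:measure}(b), we get
\[
\int_D\pi\,Wh\,d\mu=\int_Dh\,d\mu=\int_DWh\,d\mu<\infty .
\]
A line spends finite time in $D$, so $\pi<1$ on lines. Hence $Wh=0$ almost everywhere on them, and then $h=TWh=0$.
\end{proof}

\begin{claim}\label{clm:closed}
If $h$ vanishes at one point of a component that meets $D$, it vanishes on the whole component. Moreover, $A$ is closed under wobbles.
\end{claim}

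\begin{proof}
For $z$ on a loop, $TWh(z)$ is an average of $Wh$, with positive weights, over the whole part of the loop in $D$. So if $h(z)=0$, then $Wh=0$ almost everywhere on that part, and $h=0$ on the whole loop. At a stalled state, $h=Wh$. Lines are covered by Claim~\ref{clm:line}. In all three cases $Wh=0$ almost everywhere on $A$, which says that $A$ is closed under wobbles.
\end{proof}

\begin{claim}\label{clm:all}
Almost every state of $D$ with $\Delta\ne0$ is in $A$.
\end{claim}

\begin{proof}
We treat $\lambda>0$; the other sign is the same. By Claims~\ref{clm:line} and~\ref{clm:closed} and all three parts of Lemma~\ref{lem:slice}, $A$ contains almost all of $S_\lambda$ for almost every $\lambda\in(\lambda_*,1)$.

Now let $(w_0,\lambda_0)\in D$ with $\Delta(w_0)\ne0$. Choose $0<\lambda_1<\lambda_0$ and a ball $U$ around $w_0$, inside one cell, such that $\Delta\neq0$ on $U$ and $U\subset S_{\lambda_1}$. For $\lambda_1<\lambda<1$, the ball $U$ lies in one component of $S_\lambda$. By Lemma~\ref{lem:slice}(a), the indicator of $A$ agrees almost everywhere on $U\times(\lambda_1,1)$ with a function $H(\lambda)$.

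Since $\Delta\ne0$, the pair $(b,\lambda)$ is a system of local coordinates on $U\times(\lambda_1,1)$. In a small coordinate box, Claim~\ref{clm:closed} shows that the indicator of $A$ depends only on $b$. It also depends only on $\lambda$, so it is constant almost everywhere in the box. Thus $H$ is locally constant up to null sets, and so it is constant on $(\lambda_1,1)$. Near $\lambda=1$ its value is $1$. Countably many sets $U\times(\lambda_1,1)$ cover the states in question.
\end{proof}

A live component spends a positive amount of time among the states of $D$ with $\Delta\neq0$. By Claim~\ref{clm:all} and Lemma~\ref{lem:measure}(a), for almost every $b$ each live component meets $A$. By Claim~\ref{clm:closed}, $g=1$ at every point of it. This completes the proof of (b).
\end{proof}

The gate of an equilibrium has exactly one point on each $C_b$, and that point is on a live component. The two bounds in (b) then coincide. Together with the strong law of large numbers, this gives the result announced in the introduction.

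\begin{corollary}\label{cor:once}
A run records each equilibrium exactly once in expectation. The number of equilibria it records, counted with repetitions, is an unbiased estimate of the number of equilibria of $G$. Almost surely, independent runs find every equilibrium, and the empirical distribution of their pooled records converges to the uniform distribution.
\end{corollary}

BSK also start the method from an approximate equilibrium. The guarantee of GW does not cover this, since the starting point may be on a loop. With wobbles, loops do no harm.

\begin{corollary}\label{cor:warm}
From almost every state of $D$ with $\lambda>0$ and $\Delta\ne0$, the algorithm records an equilibrium and ends, with probability one.
\end{corollary}

\begin{proof}
Let $f(z)$ be the probability that the algorithm fails to end after a tick at $z$. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:legs}, $\int_Dfg\,d\mu=0$. So for almost every $b$, we have $f=0$ almost everywhere on $C_b^\circ\cap D$. The start is on a live component. The first tick, if there is one, occurs on that component at a time with a density, and if there is none the run follows the line to its end. Finally, $\lambda$ varies continuously, so a run that ends has crossed $\lambda=0$.
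\end{proof}

\subsection{The First Equilibrium}

In practice the method is often stopped at the first equilibrium. Here too, random wobbles remove every obstruction except the topological one.

\begin{theorem}\label{thm:first}
An equilibrium of a regular game is the first one recorded with positive probability if and only if its index is $+1$.
\end{theorem}

\begin{proof}
At the first crossing $\lambda$ is decreasing, so $\Delta=-\dot\lambda>0$.

For the converse, stop the run at its first crossing. Lemma~\ref{lem:legs} holds for the stopped run, with the same proof, if we make two changes. We replace $T$ by the operator $T^+$ that integrates backward only as far as the previous zero of $\lambda$. We replace $g_1$ by the function $g_1^+$ that equals $g_1$ on a line up to its first zero and vanishes elsewhere. The resulting sum satisfies $g^+=g_1^++T^+Wg^+$.

Let $A^+=\{z\in D:\lambda>0,\ g^+(z)=0\}$. If $g^+(z)=0$ and $z$ is not stalled, consider the arc leading to $z$, taken backward as far as the previous zero of $\lambda$, if there is one. On this arc, $Wg^+=0$ almost everywhere in $D$, and $g^+=0$ everywhere. So the set $A^+\cap\{Wg^+>0\}$ has no density point on $C_b$, and it is null. At stalled states, $g^+=Wg^+$. Hence $A^+$ is closed under wobbles.

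Suppose that $w^*$ has index $+1$ and is first with probability zero. Then $g^+(w^*,0,b)=0$ for almost every $b$. Let $\chi$ be the local inverse of $\psi$ at $w^*$. For $b$ in a small ball around $0$, the arc leading to $(w^*,0,b)$ contains the states $(\chi(\lambda b),\lambda,b)$ for all $0<\lambda<1$. So $A^+$ has positive volume in every slice with $0<\lambda<1$. By Lemma~\ref{lem:slice}(a,b), it contains almost all of $S_\lambda$ for almost every $\lambda\in(\lambda_*,1)$. This contradicts Lemma~\ref{lem:slice}(c), because $g^+\ge g_1^+>0$ on a line before its first zero.
\end{proof}

\subsection{Computational Complexity}

A wobble costs one evaluation of $\psi$. Between wobbles, the structured Jacobian computations of BSK apply without change. In two-agent and polymatrix games the velocity is constant within a cell, so each leg can be followed exactly by pivoting.

The states on walls form a gate. By Theorem~\ref{thm:main}(b), the expected number of walls crossed by the flow is at most the average number of wall points on $C_b$. This bound does not depend on $\kappa$ or $\nu$, and it is attained when every loop is live. On average, then, the extra pivots are at most those needed to go once around each loop.

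This cost can be exponential, as it must be if every equilibrium is visited. In the coordination game a run records $2^k-1$ equilibria on average, where a fixed ray records at most $15$. The variance can also be large. As $\kappa\to0$, the probability of any tick tends to zero, and with it the probability $p$ of visiting a given hidden equilibrium. The mean number of visits is still $1$, so the second moment is at least $1/p$. Rare wobbles keep the mean correct by occasionally circling a loop many times.

\section{Discussion and Conclusions}
\label{sec:disc}

We have shown that wobbles change what the continuation method computes. Fixed rays can miss almost all of the equilibria of a game, while symmetric random wobbles give all equilibria equal weight.

\subsection{Related Work on Reachable Equilibria}

\citet{Sha74} presents an example, due to Wilson, of an equilibrium that no sequence of Lemke--Howson paths reaches. Those paths correspond to finitely many special rays. The closest work to Section~\ref{sec:hidden} is that of \citet{Bal10}. She shows that the linear tracing procedure and the van den Elzen--Talman algorithm are special cases of the GW method, and that the latter algorithm generically fails to find the completely mixed equilibrium, of index $+1$, in certain coordination games. Our use of the coordination game follows hers. Her result concerns the first equilibrium on a path, for a restricted family of rays. Theorem~\ref{thm:hidden} covers all rays, all crossings, and changes of ray.

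For general nonlinear equations, the corresponding paths are the global Newton trajectories of \citet{Bra72} and \citet{Sma76}, which are known to be able to miss solutions \citep{Bre72}. Such examples do not carry over directly, because an agent's advantage must be multi-affine and independent of its own strategy. The use of elementary symmetric polynomials to obtain curved geometry from multi-affine equations also appears in the work of \citet{BP23}.

\subsection{Related Work on Finding and Sampling All Equilibria}

\citet{HP05} find all equilibria of a generic game by following paths to all complex solutions of the associated polynomial systems. Over the complex numbers, a random starting system yields each root with equal probability \citep{BP11}. We know of no earlier counterpart for a real path-following method, where paths turn back and close into loops.

\citet{Meh14} use Newton homotopies as a heuristic for sampling stationary points, and \citet{HZ21} randomize path tracking in order to avoid singularities. A recent preprint estimates numbers of equilibria of dynamical systems by sampling points weighted by a Jacobian determinant and a small residual, with the count recovered in a limit \citep{Ens26}. Corollary~\ref{cor:once} needs no limit, and the points recorded are exact equilibria. \citet{Att26} give smoothed bounds on the time that a homotopy method takes to find one fixed point.

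The mechanism behind Theorem~\ref{thm:main} is that of the recurrence formula of \citet{Kac47}, and of the theorem that the mean path length through a scattering medium does not depend on the scattering \citep{BF03}. What we add is that the GW step and the GW wobble preserve a common measure, that every equilibrium carries the same flux of this measure, and that the wobbles connect all live components.

\subsection{Conclusion and Further Work}

Our results suggest keeping the wobbles and making them random. An implementation should then not restart when it revisits a support cell, as that of BSK does, since going around loops is part of correct behavior. We have not run experiments, and we do not know which choices of $\kappa$ and $\nu$ give the least variance.

Several questions remain. Our open set of games has $24$ agents, a number we have not tried to minimize. Is there an open set of two-agent games with hidden equilibria, or one on the rings and grids used as benchmarks by BSK? How much bias in the errors can the convergence guarantee tolerate? Finally, an arbitrarily small bonus makes any game regular, but it would be useful to know how a run distributes its visits over a continuum of equilibria, as often arises in MAIDs.

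\appendix

\section{Table of Notation}
\label{app:notation}

\begin{center}
\begin{tabular}{|c|p{4.3in}|}
\hline
\multicolumn{2}{|l|}{\it Notation for the continuation method}\\ \hline
$\Sigma$, $V$, $R$ & strategy profiles, deviation function, retraction\\ \hline
$\psi(w)$, $\Delta(w)$ & bonus for which $w$ is an equilibrium; $\det\nabla\psi(w)$\\ \hline
$C_b$, $C_b^\circ$ & equilibria along the ray $b$; the live components\\ \hline
$\varphi_s$ & flow of Equation~\eqref{eq:flow}\\ \hline
\multicolumn{2}{|l|}{\it Notation for hidden equilibria}\\ \hline
$x_i$, $\alpha_i$ & strategy and advantage of a two-action agent\\ \hline
$e_j$ & elementary symmetric polynomial of degree $j$\\ \hline
\multicolumn{2}{|l|}{\it Notation for random wobbles}\\ \hline
$B$, $\kappa$, $\nu$ & allowed rays, wobble rate, error density\\ \hline
$S_\lambda$, $D$, $\mu$ & slice at $\lambda$; states with $0<|\lambda|<1$; invariant measure\\ \hline
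$W$, $T$ & averages over one wobble and over one leg, taken backward\\ \hline
$K(\Gamma)$, $g$ & number of passages through a gate; density of passages\\ \hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:hidden}}
\label{app:hidden}
\setcounter{claim}{0}
\renewcommand{\theclaim}{B.\arabic{claim}}

\begin{proof}
For a profile $x\in[-1,1]^{24}$ of the core, define three quantities, each as a maximum over the two teams:
\begin{itemize}
\item $P(x)$ is the maximum of $|e_1|$ and $|e_2|$, evaluated at a team's strategies;
\item $Q(x)$ is the maximum of $|e_3|$ and $|e_4|$;
\item $\rho(x)$ is the maximum of the third largest $|x_i|$ within a team.
\end{itemize}
All three are continuous, $\rho(x)\le\|x\|$, and $\rho=1$ at pure profiles.

\begin{claim}\label{clm:bounds}
For all $x$, we have $\|x\|^2/3\le P(x)\le66$ and $Q(x)\le495\|x\|^3$. There is $\gamma\in(0,1]$ such that $Q(x)\ge\gamma$ whenever $\rho(x)=1/2$.
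\end{claim}

\begin{proof}
The upper bounds follow by counting monomials. Within a team, $\sum_ix_i^2=e_1^2-2e_2$, so $\|x\|^2\le P^2+2P$. This is at most $3P$ if $P\le1$, and the lower bound is trivial if $P>1$.

For the last statement, by compactness it suffices to show that $e_3$ and $e_4$ cannot both vanish on a team with three nonzero strategies. The polynomial $f(t)=\prod_{i=1}^{12}(t+x_i)$ of that team has only real roots, and so do its derivatives. If $e_3=e_4=0$, the coefficients of $t^9$ and $t^8$ vanish, so $0$ is a multiple root of $f^{(8)}$. By Rolle's theorem and a count of degrees, a root of multiplicity $k\ge2$ of the derivative of a real-rooted polynomial is a root of multiplicity $k+1$ of the polynomial itself. So $0$ is a root of $f$ of multiplicity at least $10$, and at most two of the $x_i$ are nonzero.
\end{proof}

Set $r=\gamma/10^6$ and $\eta=r^3$, and let $G$ have an $\eta$-core. For a ray $b$, put $\beta_i=b_{i,+}-b_{i,-}$. At an equilibrium of $G\oplus\lambda b$, an agent with $|x_i|<1$ is indifferent, so
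\begin{equation}\label{eq:indiff}
\alpha_i=-\lambda\beta_i .
\end{equation}
If $\rho(x)\le1/2$, then at most two agents in each team have $|x_i|>1/2$, so each of the eight triples contains an agent who is mixing.

\begin{claim}\label{clm:shells}
No set $C_b$ contains both a point with $\|x\|=r$ and a point with $\rho(x)=1/2$.
\end{claim}

\begin{proof}
Suppose that $x$ and $x'$ are such points, at $\lambda$ and $\lambda'$ respectively. From each triple choose an agent who mixes at $x'$. These agents also mix at $x$. Let $p$ be the largest $|\beta_i|$ among the four chosen from triples numbered $1$ and $2$, and let $q$ be the largest among the other four. By \eqref{eq:indiff} and the definition of a core, the numbers
\[
|\lambda|p,\qquad|\lambda|q,\qquad|\lambda'|p,\qquad|\lambda'|q
\]
are within $\eta$ of $P(x)$, $Q(x)$, $P(x')$, and $Q(x')$ respectively. The product of the first and fourth equals the product of the second and third. Claim~\ref{clm:bounds} therefore gives
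\[
\Bigl(\frac{r^2}{3}-\eta\Bigr)(\gamma-\eta)\ \le\ (495r^3+\eta)(66+\eta).
\]
The left side is at least $\gamma r^2/12>80000\,r^3$. The right side is at most $496\cdot67\,r^3<34000\,r^3$. This is a contradiction.
\end{proof}

Call a profile \emph{inner} if $\|x\|<r$ and \emph{outer} if $\rho(x)>1/2$. No profile is both.

\begin{claim}\label{clm:gap}
Every equilibrium of $G$ is inner or outer.
\end{claim}

\begin{proof}
If $\rho(x)\le1/2$, each triple has a mixing agent, whose advantage is zero. So $P(x)\le\eta$, and $\|x\|^2\le3r^3<r^2$.
\end{proof}

A connected subset of $C_b$ with an inner point and an outer point would contain a point with $\|x\|=r$ and a point with $\rho(x)=1/2$, which Claim~\ref{clm:shells} forbids. Pure profiles are outer. By Claim~\ref{clm:gap} and induction on the number of rays used, every reachable equilibrium is outer. This proves (a).

For (b), match each agent $i$ with an agent $i'$ of the other team. Give an agent $i$ in a triple numbered $j$ the advantage
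\[
\alpha_i=e_j(\text{other team})+\varepsilon s_ix_{i'},\qquad s_i=\pm1,\quad0<\varepsilon<\eta .
\]
This is a graphical game on $K_{12,12}$ with an $\eta$-core, and $x=0$ is a completely mixed equilibrium. In the completely mixed cell, the coordinates $w_{i,+}\pm w_{i,-}$ make $\nabla\psi$ block triangular, with diagonal blocks $I$ and $-\nabla\alpha$. So $\Delta=\det(-\nabla\alpha)$ there.

At $x=0$ we have $\nabla\alpha=J_0+\varepsilon J_1$, where $J_1$ is a signed permutation matrix and $J_0$ is nonzero only in the rows of the triples numbered $1$. The determinant is a nonzero polynomial in $\varepsilon$, so we may choose $\varepsilon$ to make it nonzero. Reversing $s_i$ for one agent in a triple numbered $3$ negates one row, so we may also arrange that $\Delta>0$.

Having an $\eta$-core is an open condition on the payoffs. By the implicit function theorem, so is having a regular inner equilibrium of index $+1$. Adding a small generic bonus vector preserves these conditions and the graph, and makes the game regular. A small neighborhood of the resulting game, in the space of all $24$-agent two-action games, is the required open set.
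\end{proof}

\end{document}
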